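# Nearly Optimal Lower Bounds on the Size of Neural Networks for Iterated Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that iterating a polynomial admits essentially no shortcut unless the polynomial is conjugate to a power or, up to sign, to a Chebyshev polynomial. For every other polynomial of degree at least two, a network computing the $n$-th iterate needs $\Omega(n/\log n)$ nodes. Depth and weights are unrestricted, and the nodes may use any fixed finite set of differentially algebraic functions. For sigmoidal and other Pfaffian networks the bound also holds for approximation. This yields explicit polynomials of degree $k$ in $d$ variables whose approximation to $\mathrm{poly}(d,\log k)$ bits requires $\Omega(d\log k/\log\log k)$ nodes, while $O(d\log k)$ nodes suffice.

## 1 Introduction

Universal approximation theorems do not say how large a network must be for a given function. For sigmoidal networks with unrestricted depth and weights, Schmitt [13] studied this question using the iterates $p_n$ of the logistic map $4x(1-x)$. They have degree $k=2^n$ and can be approximated with $O(n)$ nodes. He proved that error $O(1/k)$ requires $\Omega(n^{1/4})$ nodes. He also asked for bounds that involve both the degree and the input dimension, and for bounds covering other activation functions.

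Applying Khovanskiĭ's theorem [7] directly, as in Bianchini and Scarselli [4], improves his bound to $\Omega(n^{1/2})$. The argument stops there, because the estimate for the number of zeros contains the factor $2^{m(m-1)/2}$ for $m$ nodes. Sharper counts exist for piecewise polynomial activation functions [6, 16]. For arithmetic circuits, Strassen's degree method gives $\Omega(d\log k)$ in $d$ variables [1, 15]. Neither applies to transcendental gates. Recent lower bounds for sigmoidal networks computing Boolean functions [8] restrict the depth.

With more general gates, a shortcut can exist. For example,
$$p_n(x)=\sin^2(2^n\arcsin\sqrt x)$$
takes only two nodes. Call a polynomial of degree $q\ge2$ *exceptional* if a complex affine map conjugates it to $x^q$ or to plus or minus the Chebyshev polynomial of degree $q$. Building on Ritt [11], Boshernitzan and Rubel [5] showed that only exceptional polynomials have iterates that satisfy a common algebraic differential equation. This excludes closed forms of bounded size in all other cases. It leaves open whether $n$ steps can be done with, say, $\log n$ evaluations of special functions.

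We prove that $\Omega(n/\log n)$ evaluations are necessary for every non-exceptional polynomial, and that $d$ independent inputs multiply this bound by $d$. This gives a precise form of what Wolfram [17] calls computational irreducibility. In particular, it covers the logistic map $rx(1-x)$ for every $r\notin\{-2,0,2,4\}$.

For Pfaffian activation functions, including the standard sigmoid, the bound persists under sufficiently accurate approximation. It then answers Schmitt's question about degree and dimension up to a factor $\log\log k$. The errors we require are smaller than his $O(1/k)$.

Our method measures the dimension of a space spanned by products of derivatives. Measuring spans of products is an idea of Shoup and Smolensky [14], and passing to the gradient is an idea of Baur and Strassen [1]. We also use the section operators familiar from Mahler equations (see [2]) and a qualitative transcendence theorem of Becker and Bergweiler [3]. The main new step turns that theorem into an exponential lower bound on the dimension.

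Section 2 contains the definitions and the two results we quote. The lower bounds are proved in Section 3, and Section 4 discusses what remains open.

## 2 Neural Networks and Derivative Spaces

A *network of size $m$* has inputs $x_1,\dots,x_d$ and hidden nodes
$$z_l=\phi_l(h_l),\qquad l=1,\dots,m,$$
where $h_l$ is any real affine function of the inputs and of $z_1,\dots,z_{l-1}$. Its output $g$ is any real affine function of the inputs and the hidden nodes.

An activation function on an open subset of $\mathbb R$ has *format* $(s,\alpha)$, with $s,\alpha\ge1$, if it is one of $s$ analytic functions $\psi_1,\dots,\psi_s$ that satisfy
$$\psi_a'=G_a(\psi_1,\dots,\psi_s)$$
for polynomials $G_a$ of degree at most $\alpha$. It is *Pfaffian* if, moreover, the domain is $\mathbb R$ and each $G_a$ involves only $\psi_1,\dots,\psi_a$. A network has one of these properties if all its activation functions do. Different nodes may use different functions.

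The standard sigmoid $\sigma(t)=1/(1+e^{-t})$ is Pfaffian of format $(1,2)$. Squaring, $\tanh$, $\arctan$, the Gaussian, softplus, SiLU and GELU are Pfaffian too.

Every analytic solution of a nontrivial polynomial equation $H(t,\phi,\dots,\phi^{(r)})=0$ has a format outside a discrete set. To see this, choose $H$ of minimal order and degree, and use the functions $t,\phi,\dots,\phi^{(r)}$ together with the reciprocal of $\partial H/\partial\phi^{(r)}$. Such functions are called *differentially algebraic*. They include the elementary, elliptic, Bessel and hypergeometric functions.

Write $\partial_i=\partial/\partial x_i$ and $D=\partial_1+\dots+\partial_d$. The *derivative space* $V_T(g)$ is the linear span of the products
$$\prod_{i=1}^d\ \prod_t D^{j_{it}-1}\partial_i g,\qquad j_{it}\ge1,\quad \sum_t j_{it}\le T\ \text{ for each } i.$$
Empty products are allowed. For a univariate $F$, the space $V_T(F)$ is thus spanned by the products of derivatives of total order at most $T$. If $g=F(x_1)+\dots+F(x_d)$, then $D^{j-1}\partial_i g=F^{(j)}(x_i)$, so
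$$\dim V_T(g)=(\dim V_T(F))^d.\tag{1}$$

A polynomial $f$ of degree $q\ge2$ has a *Böttcher function* $\Phi(x)=cx+c_0+c_1/x+\cdots$ near infinity, with $c\ne0$ and $\Phi\circ f=\Phi^q$. We use the following two results.

**Becker and Bergweiler [3].** *If $f$ is not exceptional, then $\Phi$ satisfies no nontrivial algebraic differential equation over $\mathbb C(x)$.*

**Khovanskiĭ [7]; see also [9, Theorem 1.1].** *Let $y_1,\dots,y_M$ be analytic on $\mathbb R$, each $y_a'$ being a polynomial of degree at most $\gamma$ in $t,y_1,\dots,y_a$. A polynomial of degree at most $\beta$ in $t,y_1,\dots,y_M$ has at most $2^{M(M-1)/2}\beta(\beta+\gamma)^M$ simple real zeros.*

## 3 Lower Bounds on Network Size

The proof compares two estimates, for $T$ polynomial in $n$. A network of size $m$ has a derivative space of dimension at most $e^d\,T^{O(m)}$. The $n$-th iterate $f^{\circ n}$ of a non-exceptional polynomial has one of dimension $2^{\Omega(n)}$. Together with (1), this settles exact computation.

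For approximation, we find points at which the derivatives of the network are close to those of the polynomial. Khovanskiĭ's estimate enters only in that step. Its large factor therefore affects the required accuracy but not the bound on the size.

**Theorem 1** *For each $q\ge2$ there are $c>0$ and $n_0$ with the following property. Let $f$ be a non-exceptional real polynomial of degree $q$, and let $n\ge n_0$ and $d\ge1$. Every network of format $(s,\alpha)$ that computes*
$$f^{\circ n}(x_1)+\dots+f^{\circ n}(x_d)$$
*on a nonempty open set has size at least*
$$\frac{c\,dn}{s^2\log(\alpha n)}.$$

We need three lemmas. The first concerns computations in which each indeterminate is used only a few times.

**Lemma 2** *Define polynomials $u_1,\dots,u_L$ in $y_1,\dots,y_M$ by*
$$u_a=y_{i(a)}\,Q_a(u_1,\dots,u_{a-1}).$$
*Give $u_a$ an integer weight $w_a\ge1$. Suppose that $Q_a$ has weighted degree at most $w_a$, and that each index occurs at most $R\ge1$ times as $i(a)$. Then the monomials in the $u_a$ of weight at most $W$ span a space of dimension at most*
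$$(2R)^M\binom{W+M}{M}.$$

**Proof.** Introduce variables $U_a$ of weight $w_a$. Let $S$ be the space of polynomials in $U$ and $y$ that have weighted degree at most $W$ in $U$ and degree at most one in each $y_i$. Put
$$E_a=U_a-y_{i(a)}Q_a(U),\qquad E_a^*=U_a\,(y_{i(a)}-a).$$
For any linear combination $H$ of the systems $E$ and $E^*$, let $I(H)\subseteq S$ be spanned by the products $H_aG$. Here $G$ runs over the monomials in $S$ that have weight at most $W-w_a$ and do not contain $y_{i(a)}$.

Suppose $a\ne a'$ and $i(a)=i(a')=i$. If $U_aU_{a'}G$ is a monomial in $S$ free of $y_i$, then $I(E^*)$ contains its products with $y_i-a$ and with $y_i-a'$. Hence $I(E^*)$ contains every monomial in $S$ divisible by $U_aU_{a'}$.

Each remaining monomial involves at most one variable $U_a$ for each index $i$. There are at most $R^M$ choices for these variables, $\binom{W+M}{M}$ for their exponents, and $2^M$ for the factor in $y$. So the codimension of $I(E^*)$ is at most the claimed bound.

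The same bound holds for $I(E+tE^*)$ for all but finitely many $t$. Indeed, a nonzero minor of the generator matrix for $E^*$ is the leading coefficient in $t$ of the corresponding minor for $E+tE^*$.

At $(t,y,U)=0$, the system $E+tE^*$ vanishes and its Jacobian in $U$ is the identity. It therefore has an analytic solution $U=u(t,y)$ near the origin, and $u(0,y)$ consists of the given polynomials. Substituting this solution annihilates $I(E+tE^*)$. Thus the dimension bound holds for the monomials in $u(t,\cdot)$ for all small $t\ne0$.

Linear independence at $t=0$ is witnessed by a nonzero determinant of values near the origin, and so persists for small $t$. The bound therefore holds at $t=0$ as well. □

**Lemma 3** *If $g$ is computed by a network of size $m$ and format $(s,\alpha)$, then for every $T\ge1$,*
$$\dim V_T(g)\le e^d(\alpha T+1)^{s(s+5)m}.$$

**Proof.** Associate with node $l$ the $s$ values $\psi_a(h_l)$ from the definition of its format. This gives $M=sm$ values, which we treat as indeterminates $y_1,\dots,y_M$. Substituting their actual values afterwards cannot increase a dimension. For $1\le c\le T$, the quantity $\phi_l^{(c)}(h_l)$ is a polynomial of degree at most $\alpha T$ in the indeterminates of node $l$.

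By backpropagation, each $\partial_i g$ is an affine function, with constant coefficients, of quantities
$$\delta_l=\phi_l'(h_l)\lambda_l,$$
where $\lambda_l$ is an affine function of $\delta_{l+1},\dots,\delta_m$.

For $1\le j\le T$, give $D^jz_l$ and $D^{j-1}\delta_l$ weight $j$. Compute the former in increasing order of $l$, and then the latter in decreasing order of $l$. By the chain and product rules, each such quantity of weight $j$ has the form
$$\sum_{c=1}^j\phi_l^{(c)}(h_l)\,Q_c,$$
where each $Q_c$ is a polynomial of weighted degree at most $j$ in quantities already computed.

Expand this sum into at most $(\alpha T+1)^s$ monomials in the indeterminates of node $l$, with linear combinations of the $Q_c$ as coefficients. Each term is obtained from its coefficient by at most $\alpha T$ multiplications by a single indeterminate. Make the result of each multiplication a new $u_a$ of weight $j$.

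There are $2T$ quantities per node, so Lemma 2 applies with $R=2(\alpha T+1)^{s+2}$. Every generator of $V_T(g)$ has weighted degree at most $dT$ in the $u_a$. The binomial theorem gives
$$\binom{dT+M}{M}\le T^M(1+1/T)^{dT+M}\le e^d(T+1)^M.$$
Since $2R(T+1)\le(\alpha T+1)^{s+5}$, the lemma follows. □

The next lemma is where the dynamics enters.

**Lemma 4** *Let $f$ be non-exceptional of degree $q$. Put $\ell=n\lceil\log_2q\rceil+1$ and $T=n\ell^2$. Then*
$$\dim V_T(f^{\circ n})\ge\frac{2^{n/2-1}}{(T+1)^2}.$$

**Proof.** We may compute dimensions over $\mathbb C$. For a Laurent series in $1/x$, let $\operatorname{ord}$ denote its order of vanishing at infinity. Define
$$\omega=\frac{\Phi'}{\Phi},\qquad \omega_n=\frac{(f^{\circ n})'}{q^n f^{\circ n}}.$$
These series begin with $1/x$ and satisfy
$$\omega=\frac{f'}q\,(\omega\circ f),\qquad \omega_{n+1}=\frac{f'}q\,(\omega_n\circ f).\tag{2}$$
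Starting from $\operatorname{ord}(\omega-\omega_0)\ge2$, induction gives
$$\operatorname{ord}(\omega-\omega_n)\ge q^n+1.\tag{3}$$

Let $\mathcal U$ be the span of the differential monomials
$$x^aY^{(j_1)}\cdots Y^{(j_t)},\qquad 0\le a\le w\le\ell^2,\quad w=\sum_i(j_i+1).$$
We call $w$ the weight of the monomial. For $P\in\mathcal U$, write $P[\omega]$ for the result of substituting $Y=\omega$. Since $\omega^{(j)}$ and $\omega_n^{(j)}$ have order at least $j+1$, (3) gives
$$\operatorname{ord}P[\omega]\ge0,\qquad \operatorname{ord}(P[\omega]-P[\omega_n])\ge q^n.\tag{4}$$
Let $\Gamma$ be the set of orders of the nonzero series $P[\omega]$ with $P\in\mathcal U$.

*The set $\Gamma$ contains a large number.* By the theorem of Becker and Bergweiler, $\omega,\omega',\omega'',\dots$ are algebraically independent. The $2^\ell$ squarefree products of $\omega,\dots,\omega^{(\ell-1)}$ are therefore linearly independent, and all have weight at most $\ell^2$. By Gaussian elimination, their span contains $2^\ell$ series of distinct orders. Hence $\Gamma$ contains a number at least $2^\ell-1\ge q^n$.

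*If $o\in\Gamma$, then $\lceil o/q\rceil\in\Gamma$.* Differentiating (2) gives
$$\omega^{(j)}=\sum_{l\le j}c_{jl}\,(\omega^{(l)}\circ f),\qquad \deg c_{jl}\le q(l+1)-(j+1),$$
with polynomials $c_{jl}$. The degree bound follows from $c_{00}=f'/q$ and $c_{j+1,l}=c_{jl}'+f'c_{j,l-1}$.

Consequently, a monomial of $\mathcal U$ of weight $w$, evaluated at $\omega$, is a sum of terms
$$c(x)\prod_i(\omega^{(l_i)}\circ f),$$
where $w'=\sum_i(l_i+1)\le w$ and $\deg c\le a+qw'-w\le qw'$. Every such polynomial $c$ can be written as $\sum_{i=0}^{q-1}x^i c_i(f(x))$ with $\deg c_i\le w'$. Thus for each $P\in\mathcal U$ there are $P_0,\dots,P_{q-1}\in\mathcal U$ with
$$P[\omega]=\sum_{i=0}^{q-1}x^i\,(P_i[\omega]\circ f).$$
The nonzero summands have orders $q\operatorname{ord}P_i[\omega]-i$. These are distinct modulo $q$, so leading terms cannot cancel. If $P[\omega]$ has order $o$, then $o=q\operatorname{ord}P_i[\omega]-i$ for some $i$. This says that $\operatorname{ord}P_i[\omega]=\lceil o/q\rceil$.

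*Products give exponentially many orders.* The two assertions show that $\Gamma$ meets $(q^{t-1},q^t]$ for every $1\le t\le n$. For each even $t$ with $2\le t<n$, choose $H_t\in\mathcal U$ such that $o_t=\operatorname{ord}H_t[\omega]$ lies in this interval. By (4), $H_t[\omega_n]$ also has order $o_t$.

The orders chosen before $o_t$ sum to at most $\frac43q^{t-2}<o_t$. So the products of the $H_t[\omega_n]$ over different subsets have different orders. This gives at least $2^{n/2-1}$ linearly independent functions.

Finally, put $F=f^{\circ n}$. The derivative $\omega_n^{(j)}$ is a linear combination of products of ratios $F^{(l)}/F$ whose orders $l\ge1$ sum to $j+1$. All our independent functions therefore lie in
$$\sum_{0\le a,b\le T}x^aF^{-b}\,V_T(F).$$
This space has dimension at most $(T+1)^2\dim V_T(F)$. □

**Proof of Theorem 1.** Take $T$ as in Lemma 4, so that $T=O(n^3)$. Restriction to an open set preserves linear independence of polynomials. Hence (1) and Lemmas 3 and 4 give
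$$\left(\frac{2^{n/2-1}}{(T+1)^2}\right)^{d}\le e^d(\alpha T+1)^{s(s+5)m}.\tag{5}$$
Taking logarithms proves the theorem. □

Theorem 1 applies to any fixed finite set of differentially algebraic activation functions. One first removes the constant nodes, and then shrinks the open set so that each $h_l$ avoids the discrete set mentioned in Section 2.

The exceptional polynomials must be excluded. Up to real affine changes of input and output, their iterates have the form $\exp(k\log x)$, $\cos(k\arccos x)$ or $\sinh(k\operatorname{arsinh}x)$ on a suitable interval. Two nodes per variable compute them.

In all other cases the bound is within a factor $O(\log n)$ of the $O(dn)$ squaring nodes used by direct iteration. For format $(2,n)$ it is optimal up to a constant, because a single node can then perform $\lfloor\log_qn\rfloor$ steps.

We now turn to approximation. Write $f_r(x)=rx(1-x)$, so that $p_j=f_4^{\circ j}$.

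**Theorem 5** *Fix a format. In each of the following cases, for all sufficiently large $n$ and all $d\ge1$, Pfaffian networks of that format that approximate $F(x_1)+\dots+F(x_d)$ with error $\varepsilon$ in the $l_\infty$ norm on $\Lambda^d$ have size $\Omega(dn/\log n)$.*

*(a) $F=f^{\circ n}$ for a non-exceptional real polynomial $f$, $\Lambda=[0,1]$, and $\varepsilon>0$ is sufficiently small in terms of $f$, $n$, $d$ and the format.*

*(b) $F=f_r^{\circ n}$ for a rational $r>4$, $\Lambda=\{x:F(x)\in[0,1]\}$, and $\varepsilon=2^{-Cd^2n^7}$.*

*(c) $F=p_1+\dots+p_n$, $\Lambda=[0,1]$, and $\varepsilon=2^{-Cd^2n^7}$.*

*The constant $C$ depends only on the format and on $r$.*

With unrestricted weights, uniform closeness does not control derivatives everywhere. It does control them somewhere in every cube.

**Lemma 6** *Let $g$ be computed by a Pfaffian network of size at most $m\ge1$ and format $(s,\alpha)$. Let $P$ be a polynomial of degree $k\ge1$. Suppose that $|g-P|\le\varepsilon$ on an axis-parallel cube of side $\rho\le1$, and put*
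$$Z=2^{(sm)^2}\bigl(k+(T+1)\alpha m\bigr)^{sm+1},\qquad A=4d^2TZ/\rho.$$
*Then the cube contains a point at which*
$$|D^{j-1}\partial_i(g-P)|\le\varepsilon A^T\qquad(1\le i\le d,\ 1\le j\le T).$$

**Proof.** Along any line, the values $\psi_a(h_l)$ satisfy the hypothesis of Khovanskiĭ's theorem with $M\le sm$ and $\gamma=\alpha m$. Let $E$ be $g-P$ or one of the derivatives in the statement. It has degree at most $k+T\alpha m$ in these values and the line parameter. So each equation $E=c$ has at most $Z$ simple solutions on the line.

On a line $x+tv$, the change of variables formula now gives
$$\int_{\{t:\,|E|\le\delta\}}|\partial_vE|\,dt\le2\delta Z.$$
Thus the conditions $|E|\le\delta$ and $|\partial_vE|>A\delta$ hold together on a set of $t$ of measure at most $2Z/A$.

Let $v$ be a coordinate vector or $(1,\dots,1)$. Lines in this direction enter the cube through at most $d$ facets, and the resulting parametrizations have Jacobian one. The two conditions therefore hold together on a part of the cube of volume at most $2dZ\rho^{d-1}/A$.

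For each $i$, apply this to the $T$ steps of the sequence
$$g-P,\quad \partial_i(g-P),\quad D\partial_i(g-P),\quad\dots$$
with $\delta=\varepsilon,\varepsilon A,\varepsilon A^2,\dots$. The $dT$ excluded sets have total volume at most $\rho^d/2$. Any remaining point has the required property. □

**Proof of Theorem 5.** We may assume that the network has size at most $dn$. Take $T$ as in Lemma 4, with $q=2$ in (b) and (c), and put $K=\dim V_T(F)$.

The lower bound of Lemma 4 also holds in (c). Under $x=\sin^2(\theta/2)$ we have $p_j-\frac12=-\frac12\cos(2^j\theta)$, and the operator
$$L=x(1-x)\frac{d^2}{dx^2}+\Bigl(\frac12-x\Bigr)\frac d{dx}$$
becomes $d^2/d\theta^2$. Hence
$$L^aF=\sum_{j=1}^n(-4^j)^a\bigl(p_j-\tfrac12\bigr),\qquad a=1,\dots,n.$$
Solving this Vandermonde system expresses each $p_j-\frac12$ as a linear combination of terms $x^aF^{(l)}$ with $a\le l$ and $1\le l\le2n$. The $2^n$ squarefree products of the $p_j-\frac12$ have distinct degrees. Since $T\ge2n^2$, they lie in $\sum_{a\le T}x^aV_T(F)$. Thus $K\ge2^n/(T+1)$.

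In all three cases, choose a basis $\mu_1,\dots,\mu_K$ of $V_T(F)$ from among its defining products. Choose a finite set $X$ in the interior of $\Lambda$ such that the matrix
$$\mathbf M=(\mu_\kappa(x))_{x\in X,\ \kappa\le K}$$
has rank $K$.

For small $\rho$ and each $x\in X^d$, Lemma 6 supplies a point $x'$ in $x+[0,\rho]^d$. In row $x$ of the Kronecker power $\mathbf M^{\otimes d}$, replace each factor $F^{(j)}(x_i)$ by $D^{j-1}\partial_i g(x')$. Call the resulting matrix $\mathbf M'$. Its columns are evaluations of elements of $V_T(g)$, so
$$\operatorname{rank}\mathbf M'\le\dim V_T(g).$$
It suffices to prove
$$\operatorname{rank}\mathbf M'\ge(K/2)^d,\tag{6}$$
for then (5) holds up to a factor $2^d$.

In (a), first take $\rho$ small and then take $\varepsilon$ small. By Lemma 6, this makes $\mathbf M'$ arbitrarily close to $\mathbf M^{\otimes d}$, uniformly over the networks considered. Its rank is then $K^d$.

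For (b) and (c), we choose $X$ so that an integrality argument controls the singular values of $\mathbf M$. In (c), let $r=4$. Write $r=a/b$ with positive integers $a,b$, and set
$$N=n+\lceil\log_2T\rceil+1,\qquad X=\{x:f_r^{\circ N}(x)=1/2\}.$$
Since $r\ge4$, every point of $(0,1)$ has two distinct preimages in $(0,1)$. So $X$ consists of $2^N$ real numbers and is the full set of roots of a rational polynomial. Elements of $V_T(F)$ have degree at most $T2^n<2^N$. Hence $\mathbf M$ has rank $K$.

For $x\in X$, put $\xi_l=f_r^{\circ l}(x)$ and $\Delta_l(t)=f_r^{\circ l}(x+t)-\xi_l$. Then
$$(2a\xi_l)^2-2a(2a\xi_l)+2b(2a\xi_{l+1})=0,\qquad
\Delta_{l+1}=\frac{(a-2a\xi_l)\Delta_l-a\Delta_l^2}{b}.$$
By downward induction from $\xi_N=1/2$, each $2a\xi_l$ with $l\le N$ is an algebraic integer. By upward induction, so is $b^{lj}$ times the coefficient of $t^j$ in $\Delta_l$. It follows that $b^{nT}\mathbf M$ has algebraic integer entries.

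The entries of $\mathbf M^{\mathsf T}\mathbf M$ are rational, being sums of rational polynomials over $X$. Therefore $b^{2nT}\mathbf M^{\mathsf T}\mathbf M$ is a positive definite integer matrix. The product of the $K$ singular values of $\mathbf M$ is thus at least $b^{-nTK}$.

For complex $|t|\le\rho_0=\frac12(2r)^{-N}$, the recurrence also gives
$$|\Delta_l(t)|\le(2r)^l|t|\le\tfrac12\qquad(l\le N).$$
Since $f_r^{-1}([0,1])\subseteq[0,1]$, the case $l=N$ shows that $[x-\rho_0,x+\rho_0]\subseteq\Lambda$. Cauchy's estimate gives
$$|F^{(j)}|\le2^{O(nj)}\qquad(1\le j\le T+1)\tag{7}$$
within distance $\rho_0/2$ of $X$.

We can therefore choose $B=O(nT)$, with $B\ge nT$, such that every singular value of $\mathbf M$ is at most $2^B$ and their product is at least $2^{-BK}$. At least $K/2$ of them must then be at least $2^{-3B}$. Hence $\mathbf M^{\otimes d}$ has at least $(K/2)^d$ singular values of size at least $2^{-3dB}$.

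Let $\rho\le\rho_0/2$. By (7) and Lemma 6, each factor changes by at most
$$\eta=\varepsilon A^T+2^{O(B)}\rho$$
in the passage to $\mathbf M'$. Each entry has at most $dT$ factors, of total derivative order at most $dT$. There are at most $2^{Nd}$ rows and columns. So, for $\eta\le1$,
$$\|\mathbf M'-\mathbf M^{\otimes d}\|\le2^{O(dB)}\eta.$$
Singular values change by at most this operator norm. Thus (6) holds once $\eta\le2^{-C_1dB}$ for a suitable constant $C_1$.

Take $\rho=2^{-C_2dB}$ with $C_2$ sufficiently large. Since $\log Z=O(d^2n^2)$, we have $\log A=O(dB+d^2n^2)$. The condition on $\eta$ is then met with
$$\log(1/\varepsilon)=O\bigl(T(dB+d^2n^2)\bigr)=O(d^2n^7).$$
This proves (b) and (c). □

For the upper bound, observe that
$$t^2=\lim_{h\to0}\frac{\sigma(1+ht)+\sigma(1-ht)-2\sigma(1)}{h^2\sigma''(1)}$$
uniformly on compact sets. Two sigmoidal nodes therefore perform one logistic step to any desired accuracy. Part (c) now gives a nearly tight answer in terms of degree and dimension.

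**Corollary 7** *Let $d\ge1$, and let $k=2^n$ be sufficiently large. The polynomial*
$$\sum_{i=1}^d\sum_{j=1}^n p_j(x_i)$$
*has degree $k$. Sigmoidal networks that approximate it on $[0,1]^d$ with error at most $2^{-Cd^2(\log_2k)^7}$ have size*
$$\Omega\!\left(\frac{d\log k}{\log\log k}\right),$$
*whatever their depth and weights. Size $2d\log_2k$ suffices for every positive error.*

## 4 Conclusions and Open Questions

Polynomial iteration obeys a dichotomy. The exceptional maps have closed forms of bounded size. For every other map, a fixed finite supply of differentially algebraic functions saves at most a logarithmic factor over carrying out the steps one by one. This remains true when many inputs are processed together.

Theorem 1 also bounds additive complexity. On logarithms of absolute values, multiplication and division are linear, while an addition or subtraction costs one node $\log|1\pm e^t|$. A real straight-line program for a non-exceptional $f^{\circ n}$ therefore needs $\Omega(n/\log n)$ additions and subtractions, even if multiplications and divisions are free. Counting real zeros gives at best order $\sqrt n$ [10]. The stronger root counts of Rojas [12] concern programs over number fields and $p$-adic fields.

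Some restriction on the activation functions is needed for approximation. Networks of fixed size using $\sin$ and $\arcsin$ approximate every continuous function on a cube arbitrarily well [18].

We have not improved the bound $\Omega(\sqrt{\log k})$ at error $O(1/k)$, and our method does not apply to the single exceptional polynomial $p_n$. We also do not know whether polynomially many bits of accuracy suffice in Theorem 5(a) for chaotic logistic maps with $r<4$.

Finally, it would be desirable to remove the factor $\log n$ for fixed activation functions, and to treat rational maps and maps in several variables. Lemma 4 uses the fact that infinity is its own only preimage, so general rational maps need a further idea.
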